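\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\C}{{\mathcal C}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\fq}{\mathbb{F}_q}
\newcommand{\entropy}{{\sf H}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\spn}{{\mathsf{span}}}
\newcommand{\vc}{{\mathbf c}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vO}{{\mathbf 0}}
\newcommand{\vX}{{\mathbf X}}
\newcommand{\vD}{{\mathbf D}}
\newcommand{\vG}{{\mathbf G}}
\newcommand{\vH}{{\mathbf H}}
\newcommand{\vM}{{\mathbf M}}
\newcommand{\vV}{{\mathbf V}}
\newcommand{\vl}{{\boldsymbol\lambda}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
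\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Cost of Block Security in\\ Index Coding with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\boldmath
The number of transmissions needed for block security in Index Coding with
Side Information (ICSI) is studied. Dau, Skachek, and Chee (2010) showed
that a linear scheme whose code has minimum distance $d$ is
$(d-1-t)$-block secure against an adversary who knows $t\le d-2$ messages.
Suppose that each of the $n$ messages is requested by between $1$ and $\mu$
receivers, that each receiver knows at least $s\ge1$ messages, and that the
field has at least $n$ elements. It is shown that a linear scheme of length
$k$, whatever its distance, can be converted into one of length at most
$\mu s(k-1)+1$ that is $(s-t)$-block secure for all $t<s$. This length is
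optimal in the worst case, even among nonlinear and randomized schemes. An
arbitrary scheme can be given the same security with at most
$\mu s(\alpha-1)+\alpha$ extra transmissions, where $\alpha$ is the size of
a largest acyclic set of messages. No shared keys are used. For a random
side information graph of fixed density, the shortest linear scheme with
this security has length $\Theta(s+n/\log n)$ with high probability.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the Index Coding with Side Information (ICSI) problem of Birk and
Kol~\cite{BirkKol}, a sender broadcasts to several receivers, each of which
holds some of the sender's $n$ messages and asks for another one. Coding
can make the broadcast much shorter than $n$. Bar-Yossef
\emph{et al.}~\cite{Yossef} identified the shortest length of a linear
scheme with the minrank of the side information graph.

A broadcast can be overheard by an adversary, who may hold some messages as
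well. Extending the weak security of Bhattad and Narayanan~\cite{Bhattad},
Dau, Skachek, and Chee~\cite{DSC10,DSC12} called a scheme $b$-block secure
if the adversary learns nothing about any $b$ further messages. Their main
theorem says that a scheme based on a linear code of minimum distance $d$
is $(d-1-t)$-block secure against all adversaries holding $t\le d-2$
messages. This is sharp for each fixed code. However, a shortest scheme may
well have $d=1$, and then the theorem gives nothing. The design of a code
with the largest possible distance for a given instance was left open
in~\cite{DSC10}.

Ong \emph{et al.}~\cite{Ong} determined the best attainable security. If
$\delta$ is the smallest number of messages known to a receiver, then
$b$-block security against all adversaries holding $t$ messages is
possible, over a large field, exactly when $t+b\le\delta$. Their scheme
uses a maximum distance separable (MDS) code and has length $n-\delta$. It
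delivers every message to every receiver, and it can be far longer than the
minrank. Liu \emph{et al.}~\cite{Liu} gave inner and outer bounds on the
secure capacity region and determined it for instances with at most four
messages. Schemes with shared secret keys were studied
in~\cite{Mojahedian,Narayanan}. We are not aware of an earlier general
bound that limits the length of a keyless block secure scheme in terms of
the unprotected length, independently of $n$.

In this paper, we obtain such bounds. Assume that the messages are
independent and uniform over a field of size $q\ge n$, and that each is
requested by at least one and at most $\mu$ receivers. The standard graph
model has $\mu=1$. We show that $d-1$ in the theorem of~\cite{DSC10} can be
raised to any $s$ with $1\le s\le\delta$, and hence to the limit
of~\cite{Ong}, at the following cost.
\begin{enumerate}
\item A linear scheme of length $k$ can be replaced, in polynomial time, by
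a linear scheme of length at most $\mu s(k-1)+1$ that is $(s-t)$-block
secure for all $t<s$ (Theorem~\ref{thm:linear}). For all $\mu,s\ge1$ and
$k\ge2$ there is an instance on which no scheme of any kind does better
(Theorem~\ref{thm:lower}).
\item An arbitrary scheme, possibly nonlinear, can be given this security
with at most $\mu s(\alpha-1)+\alpha$ extra transmissions
(Theorem~\ref{thm:general}). Here $\alpha$ is the size of a largest acyclic
set of messages, which never exceeds the length of a scheme. This overhead
is within $2\alpha-1$ of the worst-case optimum.
\item For a random side information graph of fixed density, the shortest
linear scheme with this security has length $\Theta(s+n/\log n)$ with high
probability. For $s=o(n/\log n)$ this length is asymptotically equal to the
minrank (Theorem~\ref{thm:random}).
\end{enumerate}
A version of the second result holds over every finite field, provided the
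receivers know more messages (Theorem~\ref{thm:small}).

Section~\ref{sec:preliminaries} fixes the notation, and
Section~\ref{sec:icsi} describes the model and collects the basic facts.
The constructions and the lower bounds appear in
Section~\ref{sec:results}. Section~\ref{sec:conclusion} lists what remains
open.

\section{Preliminaries}
\label{sec:preliminaries}

Let $\fq$ be the field with $q$ elements, $\fq^*=\fq\setminus\{0\}$, and
$[n]=\{1,\ldots,n\}$. Vectors are rows, and $\ve_i$ is the $i$th unit
vector. For $E\subseteq[n]$, we write $\vu\lhd E$ if $\vu$ vanishes outside
$E$. The restriction of a vector $\vx$ to the coordinates in $E$ is
$\vx_E$, and the restriction of a matrix $\vM$ to the columns in $E$ is
$\vM_E$. An $[n,k]_q$-code is a $k$-dimensional subspace of $\fq^n$. Its
minimum distance is the least Hamming weight of a nonzero codeword. The
entropy $\entropy$ is taken to base $q$.

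When $q\ge n$, we fix distinct $a_1,\ldots,a_n\in\fq$. For $1\le s<n$ and
$\vl\in(\fq^*)^n$, let
\[
\vV_s(\vl)=\bigl(\lambda_ia_i^h\bigr)_{0\le h\le s-1,\ i\in[n]}\;,
\]
where $0^0=1$. Any $s$ columns of this scaled Vandermonde matrix are
linearly independent. Its kernel is a generalized Reed--Solomon code of
dimension $n-s$ and minimum distance $s+1$.

The next two results are needed only in Section~\ref{subsec:random}. The
degree of an affine variety is that of its projective closure. The phrase
``with high probability'' means with probability tending to one as
$n\to\infty$.

\medskip
\begin{theorem}[B\'ezout; {\cite[Sec.~I.7]{Hartshorne}}]
\label{thm:bezout}
Let $V$ be an irreducible affine variety of dimension $e$ and degree
$\Delta$ over an algebraically closed field. Let $P$ be a polynomial of
degree at most two that does not vanish identically on $V$. Then
$V\cap\{P=0\}$ is empty, or is a union of irreducible varieties of
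dimension $e-1$ whose degrees sum to at most $2\Delta$.
\end{theorem}
\medskip

The \emph{minrank} of a graph on $[n]$ over a field is the least rank of an
$n\times n$ matrix with nonzero diagonal entries and with zeros at all
pairs of distinct nonadjacent vertices. The following theorem of Alon
\emph{et al.} extends a result of Golovnev, Regev, and
Weinstein~\cite{GRW}.

\medskip
\begin{theorem}[{\cite[Thm.~1.4]{Alon}}]
\label{thm:minrank}
Fix $0<p<1$. Over any field, which may depend on $n$, the minrank of the
random graph $G(n,p)$ is $\Theta(n/\log n)$ with high probability.
\end{theorem}

\section{Index Coding and Some Basic Results}
\label{sec:icsi}

\subsection{Coding Model}

The sender holds a realization $\vx$ of a random vector $\vX$ that is
uniform on $\fq^n$. For $j\in[m]$, the receiver $R_j$ knows $\vx_{\X_j}$
and requests $x_{f(j)}$, where $f(j)\notin\X_j$. We identify messages with
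their indices. \emph{Throughout, every message is requested by at least one
receiver.} Put
\[
\delta=\min_{j\in[m]}|\X_j|\;,\qquad \mu=\max_{i\in[n]}|f^{-1}(i)|\;.
\]

In a \emph{scheme of length $\ell$}, the sender broadcasts a variable $Y$
with at most $q^\ell$ values, computed from $\vX$ and possibly from
independent private randomness. Each receiver must recover its request from
$Y$ and its side information with probability one. Vector and nonlinear
schemes are included, since a string of $\rho$ bits can be viewed as an
element of $\mathbb F_{2^\rho}$.

A scheme is \emph{linear}, and \emph{based on} the $[n,k]_q$-code $\C$, if
$Y=\vG\vX^T$ for a generator matrix $\vG$ of $\C$. Its length is $k$. The
shortest length of a linear scheme is denoted by $\kappa_q$. A
\emph{decoding vector} for $R_j$ is a vector $\ve_{f(j)}+\vu$ with
$\vu\lhd\X_j$.

\subsection{Block Security}

An adversary of \emph{strength} $t$ sees $Y$ and $\vX_A$ for some
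$t$-subset $A$ of $[n]$. As in~\cite{DSC10}, a scheme is \emph{$b$-block
secure against all adversaries of strength $t$} if
$\entropy(\vX_B|Y,\vX_A)=b$ whenever $A$ and $B$ are disjoint, $|A|=t$, and
$|B|=b$. Only the sum $t+b$ matters here, so we use a single parameter.

\medskip
\begin{definition}
A scheme is \emph{$s$-secure} if $\vX_S$ is independent of $Y$ for every
$s$-subset $S$ of $[n]$. The shortest length of an $s$-secure linear scheme
is denoted by $\kappa_{q,s}$.
\end{definition}
\medskip

The following lemma is essentially contained in~\cite{Ong}.

\medskip
\begin{lemma}
\label{lem:order}
Let $0\le t<s\le n$. A scheme is $s$-secure if and only if it is
$(s-t)$-block secure against all adversaries of strength $t$. If an
$s$-secure scheme exists, then $s\le\delta$.
\end{lemma}
\medskip

\begin{IEEEproof}
For an $s$-secure scheme and disjoint sets with $|A|=t$ and $|B|=s-t$,
\[
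\entropy(\vX_B|Y,\vX_A)=\entropy(\vX_{A\cup B}|Y)-\entropy(\vX_A|Y)=s-t\;.
\]
Conversely, let $|S|=s$ and $i\in S$. Split $S$ into $A$ and $B$ with
$|A|=t$ and $i\in B$. Block security makes $\vX_B$ uniform given
$(Y,\vX_A)$, so $\entropy(X_i|Y,\vX_{S\setminus\{i\}})=1$. As this holds
for all $i\in S$, the chain rule gives $\entropy(\vX_S|Y)=s$.

Finally, if $|\X_j|<s$, then an $s$-secure scheme has
$\entropy(X_{f(j)}|Y,\vX_{\X_j})=1$, and $R_j$ cannot decode.
\end{IEEEproof}
\medskip

In these terms, the results of~\cite{DSC10} that we need read as follows
(see also~\cite[Cor.~4.4 and Thm.~4.9]{DSC12}).

\medskip
\begin{theorem}[\cite{DSC10}]
\label{thm:dsc}
A linear code $\C$ defines a scheme if and only if it contains a decoding
vector for every receiver. This scheme is $s$-secure if and only if $\C$
has minimum distance at least $s+1$.
\end{theorem}

\subsection{Acyclic Sets}

For $i\in[n]$ and $U\subseteq[n]$, define
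\[
\deg(i,U)=\min\{|\X_j\cap U| \;:\; f(j)=i\}\;.
\]
Adding an element to $U$ increases $\deg(i,U)$ by zero or one, and adding
$i$ itself has no effect. A list of distinct messages is \emph{$c$-sparse}
if each member $i$ satisfies $\deg(i,U)\le c$, where $U$ is the set of its
predecessors in the list. A set is \emph{acyclic} if it can be arranged in
a $0$-sparse list. Let $\alpha$ be the largest size of an acyclic set. For
$\mu=1$, this is the order of a maximum acyclic induced subgraph of the
side information digraph.

The first part of the next lemma is the standard bound of~\cite{Yossef}.
The second is the usual greedy coloring argument (cf.~\cite{SW}).

\medskip
\begin{lemma}
\label{lem:sparse}
\begin{enumerate}
\item Every scheme has length at least $\alpha$.
\item A $c$-sparse list has at most $(c+1)\alpha$ members.
\end{enumerate}
\end{lemma}
\medskip

\begin{IEEEproof}
\begin{enumerate}
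\item Given $Y$ and the messages outside a $0$-sparse list, the members of
the list can be decoded one at a time, from last to first. Hence
$\entropy(Y)\ge\alpha$.
\item Color the members in order, using $c+1$ colors. For a member $i$,
take a receiver that requests $i$ and knows at most $c$ of its
predecessors. Give $i$ a color that none of those predecessors has. Every
color class is then acyclic.
\end{enumerate}
\end{IEEEproof}

\section{Short Block Secure Index Codes}
\label{sec:results}

\subsection{Securing a Linear Scheme}

We first show that a code of small dimension lies in a generalized
Reed--Solomon code of distance $s+1$ once a few coordinates are set to
zero. The proof uses two known ideas. Column multipliers are taken from the
dual of a componentwise product of codes, as in the puncture code of
Rains~\cite{Rains}. The dimension of the product is bounded below as
in~\cite[Thm.~2.5]{MZ}, where the bound is credited to Randriambololona.

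\medskip
\begin{lemma}
\label{lem:grs}
Let $q\ge n>s\ge1$, and let $\C$ be an $[n,k]_q$-code with no identically
zero coordinate. There exist $T\subseteq[n]$ and $\vl\in(\fq^*)^n$ with the
following properties. Let $\C_0\subseteq\fq^n$ be obtained from $\C$ by
setting the coordinates in $T$ of every codeword to zero, and let
$k_0=\dim\C_0$. Then
\begin{enumerate}
\item $n\le sk$ if $k_0=0$, and $|T|\le s(k-1)-(k_0-1)$ if $k_0\ge1$;
\item $\C_0$ is contained in the kernel of $\vV_s(\vl)$.
\end{enumerate}
\end{lemma}
\medskip

\begin{IEEEproof}
Let $\vD={\rm diag}(a_1,\ldots,a_n)$. For a code $\mathcal B$ and $h\ge1$,
put
\[
\mathcal B^{(h)}=\mathcal B+\mathcal B\vD+\cdots+\mathcal B\vD^{h-1}\;.
\]
Take $T=\{i:\ve_i\in\C^{(s)}\}$. Setting coordinates to zero commutes with
$\vD$, so
\[
\C^{(s)}=\spn(\{\ve_i\}_{i\in T})\oplus\C_0^{(s)}\;.
\]
It follows that $\C_0^{(s)}$ contains no unit vector, and that
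\begin{equation}
\label{eq:dim}
|T|+\dim\C_0^{(s)}=\dim\C^{(s)}\le sk\;.
\end{equation}
\begin{enumerate}
\item If $k_0=0$, then $T=[n]$, because no coordinate of $\C$ is
identically zero. Thus $n\le sk$ by~(\ref{eq:dim}).

Let $k_0\ge1$, and suppose that $\C_0^{(h)}=\C_0^{(h+1)}$ for some $h<s$.
This nonzero space is then invariant under $\vD$, and so under every
polynomial in $\vD$. Since the $a_i$ are distinct, every diagonal matrix is
such a polynomial. The space therefore contains a unit vector, which is
impossible. Hence $\dim\C_0^{(s)}\ge k_0+s-1$, and~(\ref{eq:dim}) gives the
bound on $|T|$.

\item For each $i\in[n]$ we have $\ve_i\notin\C_0^{(s)}$, so the dual of
$\C_0^{(s)}$ contains a vector $\vv^{(i)}$ whose $i$th coordinate is
nonzero. Start with $\vl=\vv^{(1)}$ and go through $i=2,\ldots,n$. If
$\lambda_i=0$, replace $\vl$ by $\beta\vl+\vv^{(i)}$, choosing
$\beta\in\fq$ so that the first $i-1$ coordinates remain nonzero. At most
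$i-1<q$ values of $\beta$ are excluded.

In the end $\vl\in(\fq^*)^n$ is orthogonal to $\vc\vD^h$ for all
$\vc\in\C_0$ and $0\le h<s$. This says that $\vV_s(\vl)\vc^T=\vO$.
\end{enumerate}
\end{IEEEproof}
\medskip

\begin{theorem}
\label{thm:linear}
Let $q\ge n$ and $1\le s\le\delta$. From a linear scheme of length $k$ one
can compute, with a number of field operations polynomial in $n$ and $m$, a
linear scheme of length at most
\[
\min\{\,\mu s(k-1)+1,\ n-s\,\}
\]
whose code has minimum distance at least $s+1$. For every $0\le t\le s-1$,
the new scheme is $(s-t)$-block secure against all adversaries of
strength~$t$.
\end{theorem}
\medskip

\begin{IEEEproof}
Let the given scheme be based on $\C$. Every message is requested, so by
Theorem~\ref{thm:dsc} no coordinate of $\C$ is identically zero. Take $T$,
$\vl$, $\C_0$, and $k_0$ from Lemma~\ref{lem:grs}, and let $\mathcal K$ be
the kernel of $\vV_s(\vl)$.

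If $f(j)\notin T$, a decoding vector for $R_j$ in $\C$ remains a decoding
vector when its coordinates in $T$ are set to zero. So $\C_0$ contains a
decoding vector for $R_j$.

If $f(j)\in T$, we use $|\X_j|\ge s$. The columns of $\vV_s(\vl)$ indexed
by $\X_j$ span the whole column space, and in particular column $f(j)$. So
$\mathcal K$ contains a decoding vector $\vc^{(j)}$ for $R_j$. Put
\[
\C'=\C_0+\spn(\{\vc^{(j)}:f(j)\in T\})\subseteq\mathcal K\;.
\]
This code contains a decoding vector for every receiver. It has minimum
distance at least $s+1$ and dimension at most $n-s$. The security claim
follows from Theorem~\ref{thm:dsc} and Lemma~\ref{lem:order}.

If $k_0=0$, then $\dim\C'\le n-s\le s(k-1)$. Otherwise,
\begin{align*}
\dim\C'&\le k_0+\mu|T|\\
&\le k_0+\mu s(k-1)-\mu(k_0-1)\\
&\le \mu s(k-1)+1\;.
\end{align*}
Each step of the construction either solves a linear system or tries at
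most $n$ values of $\beta$.
\end{IEEEproof}
\medskip

For $s=\delta$, the new code has the largest minimum distance that the
instance permits, and it is never longer than the scheme of~\cite{Ong}. For
$\mu=s=1$, the theorem gives $\kappa_{q,1}=\kappa_q$.

A short scheme also helps against stronger adversaries. With the MDS scheme
of length $n-\delta$, every adversary of strength $\delta$ recovers all the
messages. With a linear scheme of length $k'$, every adversary of strength
$t<n-k'$ is left with at least $q^{n-k'-t}$ equally likely candidates
for~$\vx$.

\medskip
\begin{example}
Let $q\ge n$, $m=n$, $f(j)=j$, and $1\le\delta\le n-2$. Suppose that
$\X_1=\{2,\ldots,\delta+1\}$, and $\X_j=[n]\setminus\{1,j\}$ for $j\ge2$.
Sending $x_1$ and $x_2+\cdots+x_n$ is a scheme with $k=2$ and minimum
distance one. For $s=\delta$, Lemma~\ref{lem:grs} gives $T=\{1\}$ and
$k_0=1$. The construction keeps the sum, and it adds to $x_1$ a suitable
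combination of $x_2,\ldots,x_{\delta+1}$. The result is $\delta$-secure and
has length $2$, while the MDS scheme has length $n-\delta$.
\end{example}

\subsection{Securing an Arbitrary Scheme}

A nonlinear scheme has no code to modify, so we use it as a black box. We
split $\vx$ into a key and a masked message vector, and we run the given
scheme on the masked vector. The splitting is that of coset
coding~\cite{OW}. Receivers recover the key from its shares, as in
threshold secret sharing~\cite{Shamir}.

\medskip
\begin{lemma}
\label{lem:mask}
Let $\vH$ be an $r\times n$ matrix over $\fq$ in which any $s$ columns are
linearly independent, and let $W\subseteq[n]$. Assume that $\vH_W$ and all
$\vH_{\X_j}$ have rank $r$. Let $g$ be the number of $j\in[m]$ with
$\rank(\vH_{\X_j\cap W})<r$. If there is a scheme of length $\ell$, then
there is an $s$-secure scheme of length at most
\[
\ell+|W|-r+g\;.
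\]
It is linear if the given scheme is linear.
\end{lemma}
\medskip

\begin{IEEEproof}
Choose an $r$-subset $P\subseteq W$ with $\vH_P$ invertible, and put
\[
\vy=\vx_P\vH_P^{-1}\;,\qquad \vz=\vx-\vy\vH\;.
\]
Then $\vz_P=\vO$. Call $R_j$ \emph{exceptional} if
$\rank(\vH_{\X_j\cap W})<r$. Since $\vH_{\X_j}$ has rank $r$, the kernel of
$\vH$ contains a decoding vector $\vc^{(j)}$ for $R_j$. The sender
broadcasts
\begin{itemize}
\item the output of the given scheme on the input $\vz$;
\item the vector $\vz_{W\setminus P}$;
\item the symbol $\vc^{(j)}\cdot\vz$ for each exceptional $R_j$.
\end{itemize}
The length is as claimed. If the given scheme is linear, the broadcast is a
linear function of $\vx$, and redundant symbols can be dropped.

An exceptional receiver decodes from
$\vc^{(j)}\cdot\vz=\vc^{(j)}\cdot\vx$. Any other receiver $R_j$ knows both
$\vx$ and $\vz$ on $\X_j\cap W$. It thus knows $\vy\vH_{\X_j\cap W}$, which
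determines $\vy$. It computes $\vz_{\X_j}$, obtains $z_{f(j)}$ from the
decoder of the given scheme, and adds $(\vy\vH)_{f(j)}$.

The map $\vx\mapsto(\vy,\vz)$ is a bijection from $\fq^n$ onto
$\fq^r\times\{\vz:\vz_P=\vO\}$. Hence $\vy$ is uniform, and independent of
$\vz$ and the private randomness together. For $|S|=s$, the matrix $\vH_S$
has rank $s$. So $\vx_S=\vz_S+\vy\vH_S$ is uniform given $\vz$ and the
private randomness, and these determine the broadcast.
\end{IEEEproof}
\medskip

It remains to find a small $W$ that leaves few exceptional receivers. For a
fixed $s$, write
\[
T(W)=\{i\in[n]:\deg(i,W)<s\}\;.
\]

\begin{lemma}
\label{lem:dominate}
Let $1\le s\le\delta$. There is a nonempty $W\subseteq[n]$, disjoint from
$T=T(W)$, such that
\[
|W|+|T|\le(s+1)\alpha\quad\text{and}\quad|T|\le s(\alpha-1)\;.
\]
In particular,
\begin{equation}
\label{eq:cost}
|W|+\mu|T|\le\mu s(\alpha-1)+\alpha+s\;.
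\end{equation}
\end{lemma}
\medskip

\begin{IEEEproof}
Given $W$, call a nonempty set $B\subseteq T(W)$ \emph{closed} if
$\deg(i,W\cup B)\ge s$ for all $i\in B$. We use the following observation.

\smallskip
$(*)$ If $Z\subseteq T(W)$ has no closed subset, then $Z$ can be listed so
that each member $i$ has $\deg(i,W\cup U)\le s-1$, where $U$ is the set of
its predecessors.
\smallskip

Indeed, if $Z$ is nonempty, it is not closed, so some $i\in Z$ has
$\deg(i,W\cup Z)\le s-1$. Put $i$ last and repeat with $Z\setminus\{i\}$.

Start with $W=\varnothing$. As long as a closed set exists, choose an
inclusion-minimal closed set $B$ and replace $W$ by $W\cup B$. After each
step, every $i\in W$ has $\deg(i,W)\ge s$. Thus $W$ stays disjoint from
$T(W)$, it grows at each step, and the process stops.

We maintain an $s$-sparse list of the members of $W$. When $B$ is about to
be added, pick any $v\in B$ and append it. This is allowed, since
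$\deg(v,W)\le s-1$. By minimality, $B\setminus\{v\}$ has no closed subset.
Append its members in the order given by~$(*)$. The extra predecessor $v$
raises each degree by at most one, so the list remains $s$-sparse.

When the process stops, $T=T(W)$ has no closed subset, and we append it in
the order given by~$(*)$. Lemma~\ref{lem:sparse} yields
$|W|+|T|\le(s+1)\alpha$.

If $W\ne\varnothing$, then $|W|>s$. Any $s$ members of $W$, followed by $T$
in the same order, form an $(s-1)$-sparse list. Hence $s+|T|\le s\alpha$.

If $W=\varnothing$, then $T=[n]$ forms an $(s-1)$-sparse list, so
$n\le s\alpha$. In this case we take $W=[n]$ instead. Then
$T(W)=\varnothing$ because $s\le\delta$, and both inequalities hold.

Adding $\mu-1$ times the second inequality to the first
gives~(\ref{eq:cost}).
\end{IEEEproof}
\medskip

\begin{theorem}
\label{thm:general}
Let $q\ge n$ and $1\le s\le\delta$. If there is a scheme of length $\ell$,
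linear or not, then there is an $s$-secure scheme of length at most
\[
\ell+\mu s(\alpha-1)+\alpha\;.
\]
It is linear if the given scheme is linear.
\end{theorem}
\medskip

\begin{IEEEproof}
Apply Lemma~\ref{lem:mask} with $r=s$, $\vH=\vV_s(1,\ldots,1)$, and the set
$W$ of Lemma~\ref{lem:dominate}. The rank assumptions hold because $W$ and
all $\X_j$ have at least $s$ elements. If $R_j$ is exceptional, then
$|\X_j\cap W|<s$, so $f(j)\in T(W)$. Thus $g\le\mu|T(W)|$,
and~(\ref{eq:cost}) completes the proof.
\end{IEEEproof}
\medskip

Since $\alpha\le\ell$, the new length is less than $(\mu s+2)\ell$. For
linear schemes with $\mu s\ge2$, Theorem~\ref{thm:general} is stronger than
the bound $\mu s(k-1)+1$ when $\alpha$ is much smaller than $k$.

\subsection{Tightness of the Bounds}

In an $s$-secure scheme, the broadcast together with any $s$ messages
leaves no room for a further unknown message once a receiver with exactly
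$s$ known messages ties that message to them. The next instance uses this
to force many transmissions.

\medskip
\begin{theorem}
\label{thm:lower}
For all $\mu,s\ge1$ and $k\ge2$, there is an instance with this value of
$\mu$, with $\delta=s$ and $\alpha=k$, such that over every field $\fq$:
\begin{enumerate}
\item the shortest scheme has length $k$, and $\kappa_q=k$;
\item every $s$-secure scheme, including nonlinear and randomized ones, has
length at least $\mu s(k-1)+1$.
\end{enumerate}
\end{theorem}
\medskip

\begin{IEEEproof}
Take disjoint sets $Q_1,\ldots,Q_{k-1}$ of $s$ messages each, and let $Q$
be their union. The remaining messages form the set
\[
B=\{b_0\}\cup\{b_{i,l}:i\in Q,\ l\in[\mu]\}\;,
\]
of size $\mu s(k-1)+1$. For each $i\in Q_h$ and $l\in[\mu]$, one receiver
requests $i$ and knows $(Q_h\setminus\{i\})\cup\{b_{i,l}\}$. For each
$b\in B$, one receiver requests $b$ and knows $B\setminus\{b\}$. The
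parameters $\mu$ and $\delta$ are as stated.
\begin{enumerate}
\item The sums of the messages over $Q_1,\ldots,Q_{k-1}$ and over $B$ form
a linear scheme of length $k$. The message $b_0$ together with one message
from each $Q_h$ forms an acyclic set of size $k$. By
Lemma~\ref{lem:sparse}, $\alpha=k$ and no scheme is shorter.

\item Let $Y$ be the broadcast of an $s$-secure scheme. Fix $i\in Q_h$ and
$b=b_{i,l}$. The corresponding receiver computes $X_i$ from $Y$ and the
other $s$ messages in $Q_h\cup\{b\}$. Therefore
\[
\entropy(\vX_{Q_h},X_b|Y)\le s=\entropy(\vX_{Q_h}|Y)\;,
\]
where the equality is $s$-security. So $X_b$ is a function of
$(Y,\vX_{Q_h})$. The receiver of $b_0$ computes $X_{b_0}$ from $Y$ and
these messages $X_b$. Hence all of $\vX_B$ is a function of $(Y,\vX_Q)$,
and
\[
|B|=\entropy(\vX_B|\vX_Q)\le\entropy(Y|\vX_Q)\le\entropy(Y)\;.
\]
The length of the scheme is at least $\entropy(Y)$.
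\end{enumerate}
\end{IEEEproof}
\medskip

Theorems~\ref{thm:linear} and~\ref{thm:lower} together give the exact worst
case.

\medskip
\begin{corollary}
Fix $\mu,s\ge1$ and $k\ge2$. Over all instances with this value of $\mu$
and with $\delta\ge s$, and all fields with $q\ge n$ and $\kappa_q=k$, the
maximum of $\kappa_{q,s}$ is $\mu s(k-1)+1$.
\end{corollary}
\medskip

On the instance of Theorem~\ref{thm:lower}, security costs at least
$\mu s(\alpha-1)+1-\alpha$ extra transmissions. The overhead in
Theorem~\ref{thm:general} exceeds this by $2\alpha-1$, a quantity that does
not depend on $\mu$ or $s$.

\subsection{Random Side Information}
\label{subsec:random}

Typical instances behave much better than the worst case. Fix $0<p<1$. Let
$m=n$ and $f(j)=j$, and let $\X_j$ be the neighborhood of $j$ in $G(n,p)$.
By Theorem~\ref{thm:dsc}, $\kappa_q$ is the minrank of this graph. Put
$\gamma=(1+p)/(2p)>1$.

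Lower bounds on the minrank were obtained in~\cite{Alon} by counting the
zero patterns of polynomials. The next lemma is a weighted form of the
degree argument that Heintz~\cite{Heintz} used for such counts. The weights
avoid the logarithmic factor that a union bound over all patterns would
lose.

\medskip
\begin{lemma}
\label{lem:zeros}
Let $P_1,\ldots,P_N$ be polynomials of degree at most two in $D$ variables
over an algebraically closed field. Let $J$ contain each $i\in[N]$
independently with probability $p$. Call a point \emph{$w$-good} if all
$P_i$ with $i\notin J$ vanish at it, and at least $w$ of the $P_i$ do not.
Then a $w$-good point exists with probability at most $4^D\gamma^{-w}$.
\end{lemma}
\medskip

\begin{IEEEproof}
We show by induction on $N$, for all real $w$, that an irreducible variety
$V$ of dimension $e$ and degree $\Delta$ contains a $w$-good point with
probability at most $\Delta4^e\gamma^{-w}$. The lemma is the case where $V$
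is the whole space.

For $N=0$, either $w\le0$ and the bound is at least one, or $w>0$ and there
is no $w$-good point. Let $N\ge1$. If $P_1$ vanishes identically on $V$, we
discard it and apply the induction hypothesis. Otherwise there are two
cases.
\begin{itemize}
\item If $1\in J$, a $w$-good point of $V$ is $(w-1)$-good for
$P_2,\ldots,P_N$.
\item If $1\notin J$, it lies in a component of $V\cap\{P_1=0\}$ and is
$w$-good for $P_2,\ldots,P_N$.
\end{itemize}
By the induction hypothesis and Theorem~\ref{thm:bezout}, the probability
is at most
\[
p\,\Delta4^e\gamma^{1-w}+(1-p)\,2\Delta\,4^{e-1}\gamma^{-w}\;.
\]
This equals $\Delta4^e\gamma^{-w}$, since $p\gamma+(1-p)/2=1$.
\end{IEEEproof}
\medskip

\begin{theorem}
\label{thm:random}
Fix $0<p<1$ and let $q=q(n)\ge n$. There are $c_1,c_2>0$, depending only on
$p$, such that with high probability the instance defined by $G(n,p)$
satisfies
\[
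\max\{\kappa_q,\,c_1s\}\le\kappa_{q,s}\le\kappa_q+c_2(s+\ln n)
\]
for all $1\le s\le\delta$. Consequently, with high probability
$\kappa_{q,s}=\Theta(s+n/\log n)$ in this range, and
$\kappa_{q,s}=(1+o(1))\kappa_q$ when $s=o(n/\log n)$.
\end{theorem}
\medskip

\begin{IEEEproof}
For the upper bound, let $W=[w]$, where
\[
w=\min\{\,n,\ 1+\lceil(2s+24\ln n)/p\rceil\,\}\;.
\]
If $w=n$ and $s\le\delta$, then $|\X_j\cap W|\ge s$ for all $j$. If $w<n$,
then $|\X_j\cap W|$ is binomial with mean $\nu\ge2s+24\ln n$. By the
Chernoff bound, it is less than $s$ with probability at most
$e^{-\nu/8}\le n^{-3}$. So with probability at least $1-1/n$, we have
$|\X_j\cap W|\ge s$ for all $j$ and all $s\le\delta$. Then
Lemma~\ref{lem:mask} applies with $\vH=\vV_s(1,\ldots,1)$ and $g=0$, and
gives $\kappa_{q,s}\le\kappa_q+w-s$.

Clearly $\kappa_{q,s}\ge\kappa_q$. Let $c_1=\frac18\log_4\gamma$, fix
$s\ge1$, and put $k=\lfloor c_1s\rfloor$. Suppose that there is an
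$s$-secure linear scheme of length at most $k$. Let $\vM$ be an $n\times n$
matrix whose $j$th row is a decoding vector for $R_j$ in its code. By
Theorem~\ref{thm:dsc}, each row has weight at least $s+1$. Hence $\vM$ has
at least $ns/2$ nonzero entries above the diagonal, or at least $ns/2$
below it.

As $\rank(\vM)\le k$, the matrix $\vM$ is the product of an $n\times k$
matrix and a $k\times n$ matrix. Its entries above the diagonal are thus
values of fixed quadratic polynomials in $2nk$ variables. There is one
polynomial for each pair of vertices, and its value must be zero unless the
pair is an edge. The same holds below the diagonal. By
Lemma~\ref{lem:zeros}, applied over the algebraic closure of $\fq$, such a
matrix exists with probability at most
\[
2\cdot4^{2nk}\gamma^{-ns/2}\le2\gamma^{-ns/4}\;.
\]
The sum of these bounds over $s\ge1$ tends to zero. The last assertions
follow from Theorem~\ref{thm:minrank}.
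\end{IEEEproof}

\subsection{Role of the Field Size}

The assumption $q\ge n$ supplied the Vandermonde matrices. Over a smaller
field, a random matrix can take their place in Lemma~\ref{lem:mask}, if the
receivers have more side information.

\medskip
\begin{theorem}
\label{thm:small}
Let $q$ be any prime power, let $1\le s\le n$, and assume that
\[
\sigma:=s+\Bigl\lceil\log_q\binom ns\Bigr\rceil+\lceil\log_qm\rceil+2
\le\delta\;.
\]
If there is a scheme of length $\ell$ over $\fq$, then there is an
$s$-secure scheme over $\fq$ of length at most $\ell+(\mu\sigma+1)\alpha$.
It is linear if the given scheme is linear.
\end{theorem}
\medskip

\begin{IEEEproof}
Take $W$ and $T$ from Lemma~\ref{lem:dominate}, with $\sigma$ in place of
$s$. For each $j$ choose a $\sigma$-subset $E_j\subseteq\X_j$, with
$E_j\subseteq W$ whenever $f(j)\notin T$. At least one $j$ has
$f(j)\notin T$, since $W$ is nonempty and disjoint from $T$.

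Let $r=\sigma-\lceil\log_qm\rceil-1$, and let $\vH$ be a uniformly random
$r\times n$ matrix. There are fewer than $\binom nsq^s$ nonzero vectors of
weight at most $s$, and each lies in the kernel of $\vH$ with probability
$q^{-r}$. So some $s$ columns are dependent with probability less than
$1/q$. Likewise, the rows of $\vH_{E_j}$ are dependent with probability
less than $q^{r-\sigma}\le1/(qm)$.

Since $2/q\le1$, some $\vH$ avoids all these events. It satisfies the
assumptions of Lemma~\ref{lem:mask} with $g\le\mu|T|$. By~(\ref{eq:cost}),
$|W|+\mu|T|\le(\mu\sigma+1)\alpha$.
\end{IEEEproof}
\medskip

For $q=2$, $m=n$, and $2\le s\le n/2$, we have $\sigma=O(s\log(n/s))$. The
next example, which uses Rao's bound for orthogonal arrays~\cite{Rao},
shows that side information of this order cannot be avoided in general.

\medskip
\begin{example}
Let $q=2$, $m=n>\delta$, and $f(j)=j$. Let $\X_j=[\delta]$ for $j>\delta$,
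and $\X_j=[\delta+1]\setminus\{j\}$ for $j\le\delta$. Take any $s$-secure
scheme and condition on a value of $Y$. The first $\delta$ messages
determine the others, so $\vX$ takes at most $2^\delta$ values. Any $s$
messages are still uniform. Hence the functions $(-1)^{\vv\cdot\vx}$, with
$\vv$ of weight $\lfloor s/2\rfloor$, are orthonormal under the conditional
distribution. It follows that
$2^\delta\ge\binom n{\lfloor s/2\rfloor}$, and so
$\delta=\Omega(s\log(n/s))$ for $2\le s\le n/2$.
\end{example}

\section{Conclusion and Open Questions}
\label{sec:conclusion}

Over fields with at least $n$ elements, every feasible level $s$ of block
security can be reached without keys, at a cost that does not depend on the
number of messages. If the shortest linear scheme has length $k\ge2$ and
each message has between $1$ and $\mu$ receivers, the worst-case secure
length is exactly $\mu s(k-1)+1$.

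For arbitrary schemes, we have not determined the exact worst-case overhead
in terms of $\alpha$: the upper and lower bounds differ by $2\alpha-1$. In
particular, we do not know whether a nonlinear scheme of length $\ell$
always yields an $s$-secure scheme of length $\mu s(\ell-1)+1$. The lower
bound for random graphs is proved only for linear schemes, and it is open
whether nonlinear $s$-secure schemes for $G(n,p)$ also need $\Omega(s)$
transmissions.

\end{document}
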